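# Optimal and linear-time (1+η)-optimal Set Membership prediction of nonlinear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of a nonlinear time series from $T$ measurements. The regression function has $n$ arguments and a known Euclidean Lipschitz bound, and outputs and regressors are affected by bounded noise. Milanese and Novara gave two predictors whose worst case error is at most twice the smallest possible. We remove this factor for all data compatible with the prior assumptions. An exactly optimal predictor is obtained with $O(T^{n+2})$ real operations for fixed $n$. The main result is a deterministic predictor within a factor $1+\eta$ of optimal. For fixed $\eta$, its cost is polynomial in $n$ and $T$ jointly, and linear in $T$ when $n$ is also fixed. For data generated by an admissible system with a constant bound on the regressor noise, the factor $1+T^{-1/n}$ is reached in linear time for fixed $n$, and the simpler of the two earlier predictors has the sharp factor $3/2$. Unless P = NP, no algorithm achieves the factor $1+\eta$ in time polynomial in both the input length and $1/\eta$.

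## 1 Introduction

A forecast used in control or monitoring should come with a guaranteed error bound, and the bound should be as small as the data allow. The Set Membership (SM) method of Milanese and Novara [1, 2] provides such bounds without a parametric model or a statistical description of the noise. It applies to systems

$$y^{t+1}=f_o(w^t), \tag{1}$$

where the regressor $w^t\in\mathbb R^n$ collects past outputs and inputs, and only a bound on the rate of variation of $f_o$ is known.

If the current regressor is known exactly, the best prediction is the average of two explicit envelopes of the data [2]. The same rule underlies later work on Lipschitz interpolation [3, 4]. In a time series, however, the current regressor is itself measured, and is only known to lie in a ball. The best prediction then depends on the global extrema of two nonconvex functions over that ball.

This computation was left unresolved in [1]. Theorems 2 and 3 of that paper give two algorithms, $\phi_1^c$ and $\phi_2^c$, which are within a factor 2 of optimal, and are optimal under additional geometric conditions. The first costs $O(nT)$ operations. The second needs the vertices of two hyperbolic Voronoi diagrams. We know of no later improvement of the factor.

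Two lines of work are close. Foucart [5] expresses the optimal estimate of the maximum of a Hölder function through the maxima of the same envelopes, and evaluates them for exact data in one variable. In the maximin dispersion problem, a minimum of multiplicatively weighted squared distances is maximized [6]. Wang and Xia [7] prove that it is NP-hard on a ball, and give an approximation ratio tending to $1/2$ when the dimension is large compared with the logarithm of the number of sites. Exact algorithms in fixed dimension are known for polyhedral domains [8, 9, 10]. Prediction has additive weights, and poses a further difficulty: accuracy must be measured against the *difference* of two extrema, which may be much smaller than either of them.

We first show that this difference cannot be too small. The grid resolution required by that bound gives a number of points proportional to $T$, and we show how to search the whole grid in linear time. For all data compatible with the assumptions and every $\eta\in(0,1]$, this gives a prediction within a factor $1+\eta$ of optimal with at most

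$$O(nT)+(C/\eta)^n\,T$$

real operations, where $C$ is an absolute constant. For fixed $n$ and $\eta$, this is the order of cost of $\phi_1^c$. A convex relaxation for large $n$ makes the cost polynomial in $n$ and $T$ jointly, for fixed $\eta$.

Section 2 states the problem. Section 3 contains the lower bounds on the optimal error, the exact algorithm, the $(1+\eta)$-optimal algorithm and a hardness result. Section 4 gives examples that determine the loss of the earlier predictors.

## 2 Set Membership prediction and degrees of optimality

The data are the measured pairs $(\widetilde w^t,\widetilde y^{t+1})$, $t=1,\dots,T-1$, and the measured current regressor $\widetilde w^T$, with $T\ge2$. All norms are Euclidean.

**Prior assumption on $f_o$:** $f_o$ belongs to the set $K$ of $\gamma$-Lipschitz functions on $\mathbb R^n$, where $\gamma>0$.

**Prior assumption on noise:** $|y^{t+1}-\widetilde y^{t+1}|\le\varepsilon^t$ and $\|w^t-\widetilde w^t\|\le\delta^t$.

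Put $\overline h^t=\widetilde y^{t+1}+\varepsilon^t+\gamma\delta^t$ and $\underline h^t=\widetilde y^{t+1}-\varepsilon^t-\gamma\delta^t$. Let $B_\delta$ be the closed ball with center $\widetilde w^T$ and radius $\delta^T$. The feasible set and the error are defined as in [1].

**Definition 1.** *The Feasible Systems Set is*

$$FSS^T=\{f\in K:\ \underline h^t\le f(\widetilde w^t)\le\overline h^t,\ t=1,\dots,T-1\}.$$

*The assumptions are validated if this set is nonempty.*

**Definition 2.** *The worst case error of a prediction $\widehat y$ and the radius of information are*

$$WPE(\widehat y)=\sup_{f\in FSS^T}\ \sup_{w\in B_\delta}|\widehat y-f(w)|,\qquad r=\inf_{\widehat y}WPE(\widehat y).$$

*A prediction is $\kappa$-optimal if $WPE(\widehat y)\le\kappa r$, and optimal if it is 1-optimal.*

The envelopes of the data are

$$\overline f(w)=\min_{t<T}\big(\overline h^t+\gamma\|w-\widetilde w^t\|\big),\qquad \underline f(w)=\max_{t<T}\big(\underline h^t-\gamma\|w-\widetilde w^t\|\big).$$

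The following facts are known; see [1, 2] and the proof of Theorem 1 in [5].

**Theorem 1.** *Let the assumptions be validated. Then $\underline f$ and $\overline f$ are the least and the greatest element of $FSS^T$. Consequently, with $U=\max_{B_\delta}\overline f$, $L=\min_{B_\delta}\underline f$ and $y_o=(U+L)/2$,*

$$r=\tfrac12(U-L),\qquad WPE(\widehat y)=r+|\widehat y-y_o|. \tag{2}$$

In [1], $K$ consists of $C^1$ functions with gradient bounded by $\gamma$. The tight envelopes are the same [2, Theorem 2], so (2) and the guarantees below apply to that class too. The first predictor of [1] is

$$\phi_1^c=\tfrac12\big[\overline f(\widetilde w^T)+\underline f(\widetilde w^T)\big].$$

Our algorithms need only validated assumptions. Some bounds improve in the following common situation.

**Definition 3.** *The data are regular if:*

*i) there are $f_o\in K$ and points $w^t$ such that $\|w^t-\widetilde w^t\|\le\delta^t$ and $|f_o(w^t)-\widetilde y^{t+1}|\le\varepsilon^t$ for all $t<T$;*

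*ii) $\delta^T\le\delta^t+\|\widetilde w^T-\widetilde w^t\|$ for all $t<T$.*

Condition i) holds whenever the data really come from (1) under the prior assumptions, and it implies $f_o\in FSS^T$. Condition ii) holds for the absolute error model $\delta^t=\delta$ of [1], and for its relative error model $\delta^t=\delta\|\widetilde w^t\|$ when $\delta\le1$.

The cost of an algorithm is its number of real arithmetic operations, comparisons, square roots, integer parts and array accesses. Integer parts are used only to define grids and locate numbers in them. The letter $C$ denotes absolute constants, not always the same.

## 3 Optimal and (1+η)-optimal prediction algorithms

If $\delta^T=0$, then $\phi_1^c$ is optimal. We therefore assume $\Gamma\doteq\gamma\delta^T>0$. Let $B$ be the closed unit ball. An *envelope of $N$ cones*, with sites $p_t$ and heights $h_t$, is a function

$$F(x)=\min_{t\le N}\big(h_t+\|x-p_t\|\big).$$

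A cone is *active* at $x$ if it attains the minimum there. Write $M(F)=\max_BF$. Since $F$ is 1-Lipschitz, $F(0)\le M(F)\le F(0)+1$.

The functions

$$F^+(x)=\overline f(\widetilde w^T+\delta^Tx)/\Gamma,\qquad F^-(x)=-\underline f(\widetilde w^T+\delta^Tx)/\Gamma$$

are envelopes of $T-1$ cones, with sites $p_t=(\widetilde w^t-\widetilde w^T)/\delta^T$. They satisfy

$$U=\Gamma M(F^+),\qquad L=-\Gamma M(F^-). \tag{3}$$

The first result determines how accurately these maxima must be computed. Let $N_0<T$ be the number of indices $t<T$ with $\widetilde w^t\in B_\delta$.

**Theorem 2.**

*i) If the assumptions are validated, then*

$$r\ge\frac{\Gamma}{2\,(1+N_0^{1/n})}.$$

*ii) If the data are regular, then $r\ge\Gamma/2$ and $WPE(\phi_1^c)\le\frac32r$.*

**Proof.** i) Put $F=F^+$ and $D=M(F)-\min_BF$. Since $\underline f\le\overline f$, we have $2r\ge\Gamma D$. We may assume $D<1$.

Let $\|x\|<1-D$, and let cone $t$ be active at $x$. If $\|x-p_t\|>D$, we can move from $x$ toward $p_t$ by slightly more than $D$ without leaving $B$. This lowers $F$ by more than $D$, which is impossible. Hence $\|x-p_t\|\le D$, and in particular $p_t\in B$.

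Thus $N_0$ balls of radius $D$ cover the open ball of radius $1-D$. Comparing volumes gives $(1-D)^n\le N_0D^n$, that is, $D\ge1/(1+N_0^{1/n})$.

ii) Let $t$ attain the minimum defining $\overline f(\widetilde w^T)$, and put $d=\delta^t+\|\widetilde w^T-\widetilde w^t\|$. Definition 3 gives

$$d\ge\delta^T,\qquad \|w^t-\widetilde w^T\|\le d,\qquad \overline f(\widetilde w^T)\ge f_o(w^t)+\gamma d.$$

Some $w\in B_\delta$ is therefore within $d-\delta^T$ of $w^t$, and

$$L\le f_o(w)\le f_o(w^t)+\gamma(d-\delta^T)\le\overline f(\widetilde w^T)-\Gamma.$$

By symmetry, $U\ge\underline f(\widetilde w^T)+\Gamma$. The numbers $a=U-\overline f(\widetilde w^T)$ and $b=\underline f(\widetilde w^T)-L$ lie in $[0,\Gamma]$, and the two inequalities give

$$2r\ge\Gamma+\max(a,b)\ge2\max(a,b).$$

Hence $r\ge\Gamma/2$ and $|\phi_1^c-y_o|=|a-b|/2\le r/2$. Now apply (2). ■

We next compute $M(F)$ exactly. As for largest empty balls [8, 9], one must examine both Voronoi vertices and points on the boundary of the domain. The construction needs no general position assumption.

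First delete, one at a time, any cone $t$ such that $h_t-h_j\ge\|p_t-p_j\|$ for another remaining cone $j$. This does not change $F$, and afterwards

$$|h_t-h_j|<\|p_t-p_j\|\qquad(t\ne j). \tag{4}$$

Let $S$ be a nonempty set of indices with affinely independent sites, and let $H$ be the affine hull of these sites. For ease of notation suppose $1\in S$. Consider the system

$$\|x-p_t\|^2=(v-h_t)^2,\qquad t\in S. \tag{5}$$

The differences of these equations are affine in $(x,v)$. They determine the orthogonal projection $a(v)$ of $x$ on $H$ as an affine function of $v$. The solutions of (5) are thus the points $x=a(v)+z$ with $z$ normal to $H$ and

$$\|z\|^2=P(v)\doteq(v-h_1)^2-\|a(v)-p_1\|^2.$$

The polynomial $P$ has degree at most two and is not identically zero. This is clear if $|S|=1$. If $|S|>1$, then $P(h_1)=0$ would make $(p_1,h_1)$ a solution of (5), contrary to (4).

If $|S|\le n$, write the point of $H$ nearest to the origin as $du$, where $d\ge0$ and $u$ is a unit normal to $H$. When $d=0$, choose any unit normal. Every solution of (5) satisfies

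$$\|x\|^2=1-Q(v)+2d\,u\cdot z,\qquad Q(v)\doteq1-\|a(v)\|^2-P(v). \tag{6}$$

The polynomial $Q$ is quadratic with leading coefficient $-1$, so $Q^2-4d^2P$ has degree four. The *candidates* of $S$ are the following points, at most ten in number:

- $a(v)$, for each real root $v$ of $P$;
- if $|S|\le n$, the points $a(v)\pm\sqrt{P(v)}\,u$, for each real root $v$ of $Q^2-4d^2P$ with $P(v)\ge0$.

**Theorem 3.**

*i) $M(F)$ is the largest value of $F$ on the candidates that lie in $B$, as $S$ ranges over all the sets above.*

*ii) If the assumptions are validated and $n$ is fixed, the optimal prediction $y_o$ and its error $r$ can be computed with $O(T^{n+2})$ operations, counting the solution of an equation of degree at most four as one operation.*

**Proof.** Put $v=M(F)$. Choose a maximizer $x\in B$ whose set $A$ of active cones has the largest cardinality. Let $S\subseteq A$ index an affine basis of the active sites. Then $(x,v)$ solves (5). If $x\in H$, then $P(v)=0$ and $x=a(v)$ is a candidate.

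Suppose $x\notin H$, so that $|S|\le n$. Let $\Sigma$ be the sphere of solutions of (5) for this $v$. Every cone in $A$ equals $v$ on $\Sigma$, because its site lies in $H$.

A point of $\Sigma$ with active set $A$ cannot be interior to $B$. Otherwise a small move away from $H$ would increase all its active cones, and hence would increase $F$ beyond $v$. In particular, $\|x\|=1$. There are three cases.

- If $|S|=n$, then $x=a(v)\pm\sqrt{P(v)}\,u$. By (6), $Q(v)^2=4d^2P(v)$, so $x$ is a candidate.
- If $|S|<n$ and $d>0$, the points of $\Sigma$ near $x$ have active set $A$, and so have norm at least one. By (6), $x$ is a local minimizer of $u\cdot z$ on a sphere of positive dimension. Hence $z=-\sqrt{P(v)}\,u$, and $x$ is a candidate as before.
- If $|S|<n$ and $d=0$, then (6) gives $Q(v)=0$ and $\Sigma\subset B$. The maximizers in $\Sigma$ form a nonempty closed set. Each has active set exactly $A$, by the choice of $x$, so this set is also open in $\Sigma$. Since $\Sigma$ is connected, all its points are maximizers, including the candidate $a(v)+\sqrt{P(v)}\,u$.

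This proves i). There are $O(T^{n+1})$ sets $S$, and each evaluation of $F$ costs $O(T)$. Part ii) follows from (2) and (3). ■

We now turn to the fast algorithm. Evaluating every cone at every point of a sufficiently fine grid could cost order $T^2$. The next lemma replaces this product by a sum. It uses the separable distance transform of digital geometry [11, 12], and a successive refinement of the accuracy as in [13]. Since our sites may lie arbitrarily far from $B$, we first move them onto a small number of grids of dimension $n-1$.

**Lemma 1.** *For an envelope $F$ of $N$ cones and $s\in(0,1]$, a number within $s$ of $M(F)$ can be computed with $O(nN)+(C/s)^n$ operations.*

**Proof.** For an integer $m\ge4$, put $\sigma=1/(m\sqrt n)$ and

$$Z_d=\{z\in\sigma\mathbb Z^d:\|z\|\le1\},\qquad 0\le d\le n.$$

For $d\ge1$, the cubes of side $\sigma$ centered at these points lie in the ball of radius 2. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Therefore

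$$|Z_d|\le(9m)^d(n/d)^{d/2}\le C^nm^d, \tag{7}$$

while $Z_0$ is a single point. Rounding coordinates toward zero shows that every point of $B$ is within $1/m$ of $Z_n$.

Tables indexed by these sets are stored as nested arrays, one level for each coordinate. An access costs $O(n)$. In the table computations, factors polynomial in $n$ are absorbed in $C^n$.

*Step 1: moving the sites.* Write a cone as $b+\psi(x,p)$, where $b$ is its value at the origin and $\psi(x,p)=\|x-p\|-\|p\|$. We will change $p$ and keep $b$. For $x\in B$ we have

$$|\psi(x,p)-\psi(x,p')|\le\frac{4\|p-p'\|}{\max(1,\|p\|)}\quad\text{if }\|p-p'\|\le\tfrac12\max(1,\|p\|), \tag{8}$$

$$|\psi(x,Ru)-\psi(x,R'u)|\le\Big|\frac1R-\frac1{R'}\Big|\quad\text{if }\|u\|=1,\ R,R'\ge1. \tag{9}$$

Indeed, for $p\ne0,x$, the gradient of $\psi$ in $p$ is the difference of the unit vectors along $p-x$ and $p$. Its norm is at most $2/\max(1,\|p\|)$, and integration along the segment gives (8). For $R>1$, the derivative of $\psi(x,Ru)$ in $R$ is $\cos\beta-1$, where $\beta$ is the angle between $Ru-x$ and $u$. This angle is acute and $\sin\beta\le1/R$. Thus $0\le1-\cos\beta\le R^{-2}$, which gives (9).

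For each site $p$, choose a coordinate $i$ of largest absolute value. In this step $p_i$ denotes that coordinate.

- If $|p_i|\le1$, round it toward zero to a multiple of $1/m$.
- If $|p_i|>1$, multiply $p$ by the positive factor that rounds $1/|p_i|$ up to a multiple of $1/m$.

By the gradient bound in the first case and by (9) in the second, the cone changes by at most $2/m$ on $B$. The new coordinate $c=p_i$ has at most $4m+1$ possible values, and the new site satisfies $\|p\|\le\sqrt n\max(1,|c|)$.

Let $\lambda$ be the least positive integer multiple of $\max(1,|c|)$ that is at least $\|p\|$. Given $c$, it has at most $n$ possible values, and $\lambda\le2\max(1,\|p\|)$. Round the other $n-1$ coordinates toward zero to multiples of $\lambda\sigma$. The site moves by at most $\lambda/m$, so by (8) the cone changes by at most $8/m$. These coordinates now have the form $\lambda z$ with $z\in Z_{n-1}$.

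Call $(i,c,\lambda)$ the *layer* of the site. There are at most $n^2(4m+1)$ layers. For each layer and each $z$, keep only the lowest cone. The resulting envelope $F_m$ has at most $(Cm)^n$ cones and is built with $O(nN)+(Cm)^n$ operations. With $G=\max_{Z_n}F_m$, we have

$$|M(F_m)-M(F)|\le10/m,\qquad 0\le M(F_m)-G\le1/m. \tag{10}$$

*Step 2: deciding whether $G\le v$.* This inequality holds exactly when $Z_n$ is covered by the balls $\|x-p\|\le v-h$ belonging to the cones of $F_m$ with height $h\le v$.

Fix a layer, and let $h_z$ be the height of its cone at $z$. Set $D_0(z)=-(v-h_z)^2$ if that cone exists and $h_z\le v$. Otherwise set $D_0(z)=+\infty$. Let $\xi\in Z_{n-1}$ consist of the coordinates of $x\in Z_n$ other than $x_i$. Then the layer covers $x$ exactly when

$$(x_i-c)^2+D(\xi)\le0,\qquad D(\xi)\doteq\min_{z\in Z_{n-1}}\big(\|\xi-\lambda z\|^2+D_0(z)\big). \tag{11}$$

We compute $D=D_{n-1}$ one coordinate at a time. On $Z_l\times Z_{n-1-l}$, define

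$$D_l(\xi_1,\dots,\xi_l,z_{l+1},\dots,z_{n-1})=\min_{z_l}\big[(\xi_l-\lambda z_l)^2+D_{l-1}(\xi_1,\dots,\xi_{l-1},z_l,\dots,z_{n-1})\big],$$

where $z_l$ ranges over the values with $(z_l,\dots,z_{n-1})\in Z_{n-l}$.

Fix the coordinates other than $\xi_l$ and $z_l$. After subtracting $\xi_l^2$, the right side is a lower envelope of lines with sorted slopes, to be evaluated at sorted points. One scan with a stack builds the envelope, and a second scan evaluates it. The cost is linear in the number of inputs and outputs.

By (7), every table has at most $C^nm^{n-1}$ entries. Computing $D$ for all layers therefore costs $(Cm)^n$.

For each layer and each $\xi$, condition (11) describes a possibly empty interval on a grid line in direction $i$. Record its two ends by adding $+1$ and $-1$ to a table on $Z_n$, using one table for each direction. Cumulative sums along the lines then identify all covered points. The whole test costs $(Cm)^n$.

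*Step 3: refinement.* For $m$ a power of two, we define a procedure $\mathcal A(F,m)$ with error at most $12/m$. If $m\le8$, it returns $F(0)$.

Otherwise it builds $F_m$ and calls $\mathcal A(F_m,m/2)$. By induction and (10), the answer is within $25/m$ of $G$. Five bisection steps, using Step 2, locate $G$ in an interval of length less than $2/m$. The procedure returns its midpoint, which by (10) is within $12/m$ of $M(F)$.

Only the first call reads the original $N$ cones. The total cost is thus $O(nN)+\sum_{j\ge0}(Cm/2^j)^n$. Taking the least power of two $m\ge12/s$ proves the lemma. ■

For large $n$ we use a convex relaxation instead. The linearization of squared distances and the use of a random, nearly orthogonal direction are taken from work on dispersion [6, 7]. The iteration is the relaxation method for linear inequalities [14]. We write $a_+=\max(a,0)$.

**Lemma 2.** *Let $F$ be an envelope of $N$ cones, $s\in(0,1]$ and $n>18s^{-2}\ln(2N)$. A number within $s$ of $M(F)$ can be computed deterministically with $O(nNs^{-6})$ operations.*

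**Proof.** Put $\tau=s/3$. Let $\rho$ and $v-F(0)$ range over the multiples of $\tau$ in $[0,1]$. For each pair consider

$$\|x\|\le\rho,\qquad 2p_t\cdot x\le\rho^2+\|p_t\|^2-(v-h_t)_+^2\quad(t\le N). \tag{12}$$

Start at $x=0$. Accept the pair if no linear inequality $t$ is violated by more than $\tau^2\|p_t\|$. Otherwise choose one that is. If its site is zero, reject the pair. If not, project $x$ on its half-space, then on the ball of radius $\rho$, and repeat. Reject after $\lceil4\tau^{-4}\rceil$ such steps. Return the largest accepted $v$. The cost is as stated.

Each step decreases the squared distance to any solution of (12) by more than $\tau^4/4$. This squared distance is initially at most one, so every feasible pair is accepted. In particular, $(0,F(0))$ is accepted.

Shrink a maximizer of $F$ by less than $\tau$, so that its norm is one of the values $\rho$. The resulting point solves (12) for every $v\le M(F)-\tau$. The returned value is therefore at least $M(F)-2\tau$.

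Conversely, suppose that $(\rho,v)$ is accepted at $x$. Put

$$\omega=\sqrt{\rho^2-\|x\|^2},\qquad A_t=\sqrt{\|x-p_t\|^2+\omega^2}.$$

Since $\|p_t\|\le A_t+1$, acceptance gives

$$(v-h_t)_+^2\le A_t^2+\tau^2(A_t+1)\le(A_t+\tau)^2.$$

Thus $h_t+A_t\ge v-\tau$ for all $t$.

There is a unit vector $u$ with $|u\cdot(x-p_t)|\le\tau\|x-p_t\|$ for all $t$. Indeed, by Hoeffding's inequality, a vector with independent uniform entries $\pm n^{-1/2}$ fails with probability at most $2N\exp(-n\tau^2/2)<1$. The algorithm does not need to find $u$.

Choose its sign so that $u\cdot x\le0$. Then $x'=x+\omega u$ lies in $B$, and $\|x'-p_t\|^2\ge A_t^2-2\tau A_t$. It follows that $\|x'-p_t\|\ge A_t-2\tau$. Hence $M(F)\ge F(x')\ge v-3\tau$. ■

We can now describe the prediction algorithm $\phi_\eta$. The constants $\gamma,\varepsilon^t,\delta^t$ may be calibrated off-line as in [1]. Applying either lemma to $F^+$ and $F^-$, and using (3), gives numbers $\widehat U$ and $\widehat L$ within $s\Gamma$ of $U$ and $L$. Put $\widehat r=(\widehat U-\widehat L)/2$.

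**On-line phase: the algorithm $\phi_\eta$**

1) If $n\ge2600\,\eta^{-2}\ln(2T)$, apply Lemma 2 with $s=\eta/12$ and go to step 4.

2) Apply Lemma 1 with $s=\eta/8$. If $\widehat r-s\Gamma\ge\Gamma/4$, go to step 4.

3) Apply Lemma 1 with $s=\eta/\big(4+4\lceil N_0^{1/n}\rceil\big)$.

4) Return the prediction $\phi_\eta=(\widehat U+\widehat L)/2$ and the error bound $E=\widehat r+s\Gamma$.

**Theorem 4 (main result).** *Let the assumptions be validated and let $\eta\in(0,1]$.*

*i) The algorithm is $(1+\eta)$-optimal, and its error bound satisfies*

$$WPE(\phi_\eta)\le E\le(1+\eta)\,r.$$

*ii) Its cost is at most $O(nT)+(C/\eta)^n(1+N_0)$, which is linear in $T$ for fixed $n$ and $\eta$.*

*iii) For all $n$, its cost is at most $n\,T^{C\eta^{-2}\ln(2/\eta)}$. If $n\ge2600\,\eta^{-2}\ln(2T)$, it is $O(nT\eta^{-6})$.*

*iv) On regular data its cost is at most $O(nT)+(C/\eta)^n$. For such data and fixed $n$, a $(1+T^{-1/n})$-optimal prediction is thus obtained with $O(T)$ operations.*

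**Proof.** We first show that the final value of $s$ satisfies

$$2s\Gamma\le\eta r. \tag{13}$$

In step 1, Lemma 2 applies because $18\cdot12^2<2600$. Moreover $N_0<T\le2^n$, so Theorem 2 i) gives $r\ge\Gamma/6$, and (13) follows. If the test in step 2 succeeds, then $r\ge\widehat r-s\Gamma\ge\Gamma/4$, which again gives (13). In step 3, (13) follows directly from Theorem 2 i).

The interval $[\widehat L-s\Gamma,\widehat U+s\Gamma]$ contains $[L,U]$. Its center is $\phi_\eta$, and its half-length is $E\le r+2s\Gamma$. This proves i).

Step 2 costs $O(nT)+(C/\eta)^n$. When step 1 applies, it costs $O(nT\eta^{-6})$. This is also at most $(C/\eta)^n$, because then $T\le2^n$ and $n\ge6$. For step 3, use Lemma 1 and

$$\big(1+\lceil N_0^{1/n}\rceil\big)^n\le3^n(1+N_0).$$

This proves ii).

If step 1 does not apply, then $(C/\eta)^n\le(2T)^{2600\eta^{-2}\ln(C/\eta)}$. Together with ii), the cost of step 1 and $T\ge2$, this proves iii).

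On regular data, Theorem 2 ii) shows that in step 2

$$\widehat r-s\Gamma\ge r-2s\Gamma\ge\Gamma/2-\Gamma/4.$$

Step 3 is therefore never reached. This proves the cost bound in iv), and the last claim follows by taking $\eta=T^{-1/n}$. ■

The exponents in Theorem 3 ii) and Theorem 4 ii) grow linearly with $n$. The last result shows that this is unavoidable under standard complexity assumptions. Here time is measured in the Turing model.

We use the NP-hardness of the clique problem and the following result of [15]. Under the Exponential Time Hypothesis (ETH), the existence of a $k$-clique in a graph with $q$ vertices cannot be decided in time $g(k)q^{o(k)}$ for any computable $g$. The encoding of a clique by polygons in orthogonal planes is adapted from Knauer, König and Werner [16].

**Theorem 5.** *Consider regular rational data of total bit length $\ell$, with $\gamma=1$, all $\delta^t=1$ and all $\varepsilon^t$ equal.*

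*i) Unless P = NP, no algorithm finds a $(1+\eta)$-optimal prediction in time polynomial in $\ell$ and $1/\eta$. In particular, optimal prediction is NP-hard.*

*ii) Under ETH, no algorithm finds one in time $g(n)(\ell/\eta)^{o(n)}$, for any computable $g$.*

**Proof.** Take a graph with $q\ge3$ vertices and an integer $2\le k\le q$. Let $\theta=2\pi/q$. Let $\Pi$ be the regular polygon with vertices $z_a=(\cos a\theta,\sin a\theta)$ and outward unit edge normals $u_a$, $a=1,\dots,q$.

Set $n=2k$ and write $\sqrt k\,x=(\xi_1,\dots,\xi_k)$ with $\xi_i\in\mathbb R^2$. Call $(a,b)$ *forbidden* if $a$ and $b$ are equal or nonadjacent in the graph. Consider the inequalities

$$\begin{aligned}u_a\cdot\xi_i&\le\cos(\theta/2)&&\text{for all }a,i,\\ z_a\cdot\xi_i+z_b\cdot\xi_j&\le1+\cos\theta&&\text{for }i<j\text{ and }(a,b)\text{ forbidden}.\end{aligned} \tag{14}$$

Normalize them as $\alpha_t\cdot x\le\beta_t$ with $\|\alpha_t\|=1$. Then $0\le\beta_t\le1$. Put

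$$F_0(x)=\min\Big\{\|x\|-1,\ \min_t(\beta_t-\alpha_t\cdot x)\Big\},\qquad \mu=\frac1{2k^2q^2}.$$

If $a_1,\dots,a_k$ form a clique, then $\xi_i=z_{a_i}$ satisfies (14) with $\|x\|=1$. Thus $\max_BF_0=0$.

Conversely, suppose $F_0(x)\ge-\mu$, and put $\nu=k\mu$. Each inequality in (14) is violated by at most $\sqrt{2k}\,\mu\le\nu$. Since $\cos(\theta/2)\ge1/2$, the points $\zeta_i=\xi_i/(1+2\nu)$ lie in $\Pi$. Also,

$$\sum_i\|\zeta_i\|^2\ge k\Big(\frac{1-\nu}{1+2\nu}\Big)^2\ge k(1-6\nu).$$

Every term is at most one, so $\|\zeta_i\|^2\ge1-6k\nu=1-3/q^2$. As $\zeta_i$ is a convex combination of vertices, some $a_i$ satisfies

$$z_{a_i}\cdot\xi_i\ge z_{a_i}\cdot\zeta_i\ge\|\zeta_i\|^2\ge1-3/q^2.$$

A forbidden pair $(a_i,a_j)$ would give $1-\cos\theta\le6/q^2+\nu\le7/q^2$. But $1-\cos\theta=2\sin^2(\pi/q)\ge8/q^2$. Hence the $a_i$ form a clique.

We now replace $F_0$ by an envelope. Put $R=8/\mu$. On $B$, the cone with site $R\alpha_t$ and height $\beta_t-R$ differs from $\beta_t-\alpha_t\cdot x$ by at most $1/(2R-2)\le\mu/8$. Round these sites and heights to rationals with $O(\log q)$ bits, changing each cone by at most $\mu/8$. Add the cone with site $0$ and height $-1$. The resulting envelope $F$ has $M(F)\ge-\mu/4$ if there is a $k$-clique, and $M(F)\le-3\mu/4$ otherwise.

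Use its sites and heights as the data $\widetilde w^t$ and $\widetilde y^{t+1}$, with $\widetilde w^T=0$ and $\varepsilon^t=2R$. These data are regular: they are noisy measurements of $f_o=0$, with a regressor made of $n$ inputs. On $B$, the lower envelope is attained by the datum at the origin. Therefore

$$U=M(F)+2R+1,\qquad L=-2R-3,\qquad y_o=\tfrac12M(F)-1,\qquad r\le3R.$$

For $\eta=\mu/(48R)$, equation (2) shows that a $(1+\eta)$-optimal prediction is within $\mu/16$ of $y_o$. It exceeds $-1-\mu/4$ exactly when the graph has a $k$-clique. Since $\ell$ and $1/\eta$ are polynomial in $q$, and $n=2k$, both claims follow. ■

**Remark 1.** The algorithm $\phi_\eta$ builds no Voronoi diagram and does not need to know whether the data are regular. When the prior assumptions are true, $y^{T+1}$ lies in $[\phi_\eta-E,\phi_\eta+E]$.

**Remark 2.** The constants have not been optimized. The grid method is intended for small $n$, and the general bound in Theorem 4 iii) is mainly of theoretical interest.

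## 4 Examples

Both examples have a scalar input as regressor, with $\gamma=1$, $\widetilde w^T=0$ and $\delta^T=1$.

**Example 1: both earlier algorithms can lose the full factor 2.**

Let $0<a<1/10$, and take $\delta^t=0$ and $\varepsilon^t=5$ for $t<T$. The data are:

| $\widetilde w^t$ | $a$ | $-2a$ | $2$ | $-2$ |
|---|---|---|---|---|
| $\widetilde y^{t+1}$ | $-5$ | $-5$ | $7-5a$ | $7-3a$ |

The function $|w-a|-7a/2$ satisfies all the data constraints strictly. On $[-1,1]$,

$$\overline f(w)=\min(|w-a|,|w+2a|),\qquad \underline f(w)=|w-a|-4a.$$

Thus $U=1-a$, $L=-4a$ and $r=(1+3a)/2$. The prediction $\phi_1^c=-a$ has error 1.

The algorithm $\phi_2^c$ of [1, Theorem 3] tests the point $-1$ for the upper envelope and the point $1$ for the lower one. Neither lies in the same Voronoi cell as the origin. It therefore uses the vertex values $\overline f(-a/2)=3a/2$ and $\underline f(a)=-4a$. It returns $-5a/4$, with error $1+a/4$.

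As $a\to0$, the ratio of each error to $r$ tends to 2. The general guarantee of Theorem 4 therefore cannot be obtained by a better analysis of the earlier algorithms.

**Example 2: the factor 3/2 is sharp on regular data.**

Take $f_o(w)=|w|$, $\delta^t=1$ and $\varepsilon^t=0$. Suppose that the regressors $0,2,-2$ are measured as $0,1,-1$. On $[-1,1]$,

$$\overline f(w)=1+|w|,\qquad \underline f(w)=|w|.$$

Hence $U=2$, $L=0$ and $r=1$, whereas $\phi_1^c=1/2$ has error $3/2$.

For the $C^1$ class, take $\varepsilon^t=\varepsilon>0$ and smooth $f_o$ near zero. The ratio becomes $(3/2+\varepsilon)/(1+\varepsilon)$, which tends to $3/2$ as $\varepsilon\to0$.

## 5 Conclusions

The factor 2 in one-step nonlinear SM prediction can be removed whenever the assumptions are validated. In fixed dimension, the optimal prediction is computable with polynomially many real operations, and any fixed factor greater than one is attainable at a cost linear in the number of data. Each such factor remains attainable at polynomial cost when the dimension is part of the input, although exact optimality then becomes NP-hard.

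As in [1], optimality is measured with respect to $FSS^T$ and $B_\delta$. The results also apply to direct multi-step models $y^{t+k}=f(w^t)$, which have the same form as (1). Iterated multi-step prediction and tests on measured series are not treated here.
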